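# Misclassification by optimal distance separating halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two classes may be separated by the halfspace that minimises the total distance of the misclassified points to its boundary. Plastria and Carrizosa observed that this halfspace can misclassify most of the data, and they also suggested giving each class its own norm. We ask how much accuracy can be lost through the choice of norms when the classes have log-concave densities.

With one norm, however badly chosen, the larger of the two class errors is at most $3.591\ldots$ times that of any other halfspace, in every dimension. The same bound holds in expectation for samples of any size, even if the norm is selected after seeing the data. For two equally likely normal classes with a common covariance, the factor drops to $\sqrt e$.

With two arbitrary norms, no halfspace improves both class errors by more than a universal factor, approximately $7.26$. All three constants are best possible, and for an asymmetric gauge no such constant exists.

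Finally, when each class is measured in its own Mahalanobis norm, the worst-case total error is of the order of the square root of the smallest one. Norms adapted to the classes can thus do much worse than every common norm.

**Keywords.** separating halfspace, norm-distance to hyperplane, misclassification rate, log-concave distribution, discriminant analysis.

## 1 Distance and error of a halfspace

Let $A$ and $B$ be nonzero finite measures on $\mathbb R^d$ with finite first moments. A finite dataset is identified with its counting measure. A *log-concave population* is a nonzero measure with an integrable log-concave density, such as a positive multiple of a nonsingular normal distribution or of the uniform distribution on a convex body. The total masses are arbitrary, so they may include priors and costs.

A *halfspace* is a pair $\sigma=(u,\beta)$ with $u\ne0$. We identify it with the affine function $\sigma(x)=\langle u;x\rangle-\beta$, so that $\sigma+c=(u,\beta-c)$. Points with $\sigma<0$ are assigned to $A$, and points with $\sigma>0$ to $B$. The misclassified masses are
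$$m_A(\sigma)=A\{\sigma>0\},\qquad m_B(\sigma)=B\{\sigma<0\},$$
and we put $m=\max\{m_A,m_B\}$ and $\operatorname{err}=m_A+m_B$. With $x_\pm=\max\{\pm x,0\}$, let
$$F_A(\sigma)=\int\sigma_+\,dA,\qquad F_B(\sigma)=\int\sigma_-\,dB,\qquad F=F_A+F_B .$$
These three functions are convex and positively homogeneous in $\sigma$.

Let distances be measured by gauges $\gamma_A,\gamma_B$, with duals $\gamma_A^\circ,\gamma_B^\circ$. By [12, Theorem 1], the total distance from the misclassified points to the boundary of $\sigma$ is
$$f(\sigma)=\frac{F_A(\sigma)}{\gamma_A^\circ(-u)}+\frac{F_B(\sigma)}{\gamma_B^\circ(u)} .$$
A minimiser $\sigma^*=(u^*,\beta^*)$ of $f$ is called *optimal*. One exists, since $f$ is continuous and tends to infinity with $|\beta|$, uniformly on the Euclidean sphere $\|u\|=1$.

This criterion is due to Mangasarian [10] for one norm. It was extended to two gauges in [12] and to distributions in [5]. Both papers show that optimal halfspaces balance the two classes. When $A$ and $B$ have densities, this is the equation $\partial f/\partial\beta=0$, that is,
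$$\frac{m_A(\sigma^*)}{\gamma_A^\circ(-u^*)}=\frac{m_B(\sigma^*)}{\gamma_B^\circ(u^*)} .\tag{1}$$

Balanced errors need not be small, as the following variant of [12, Example 8] shows.

**Example 1** On the line, let $A$ consist of $n$ points at $0$ and one at $-2n$, and $B$ of $n$ points at $-1$ and one at $2n$. Assigning the left halfline to $A$ costs $n$ at best, while the opposite orientation costs at least $4n$. So every optimal halfline misclassifies at least $n$ points, although another halfline misclassifies only two.

Convex surrogates of the error fail in a similar way on arbitrary data [3]. The closest positive results we know concern halfspaces through the origin, with arbitrary labels and a regular *pooled* distribution, for instance an isotropic log-concave one. If $\eta$ is the least possible error, specially designed algorithms then attain $O(\eta)$ [1, 7]. Minimising $F$ over a region found by logistic regression attains $O(\eta\log(1/\eta))$ [8].

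We assume instead that each class is log-concave, which neither implies that hypothesis nor follows from it. We seek the exact loss of the distance criterion itself, over all norms. The main property of the populations that we need is a form of the classical fact that log-concave laws have decreasing mean residual life, see e.g. [2]. Define the mean excesses
$$h_A(\sigma)=F_A(\sigma)/m_A(\sigma),\qquad h_B(\sigma)=F_B(\sigma)/m_B(\sigma),$$
with $0/0=0$.

**Lemma 2** *For log-concave populations, any halfspace $\sigma$ and any $s\in\mathbb R$,*
$$F_A\big(\sigma+s\,h_A(\sigma)\big)\le h_A(\sigma)m_A(\sigma)e^s,\qquad F_B\big(\sigma-s\,h_B(\sigma)\big)\le h_B(\sigma)m_B(\sigma)e^s .$$
*Moreover $c\mapsto h_A(\sigma+c)$ is nondecreasing.*

**Proof.** The product of $(\sigma(x)+c)_+$ with the density of $A$ is log-concave in $(x,c)$. Marginals of log-concave functions are log-concave [13], so $H(c)=F_A(\sigma+c)$ is log-concave. Its derivative is $m_A(\sigma+c)$. Hence $(\log H)'(c)=1/h_A(\sigma+c)$ wherever $H>0$, which gives the monotonicity.

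If $H(0)>0$, the first inequality says that $\log H$ lies below its tangent at $0$. If $H(0)=0$, both sides vanish. The proof for $B$ is the same. $\square$

## 2 Fixed norm distance

In this section $\gamma_A=\gamma_B=\nu$ is a norm, so that $f(\sigma)=F(\sigma)/\nu^\circ(u)$. We begin with an inequality that holds for arbitrary data and does not involve the norm.

**Theorem 3** *Let $\sigma^*$ be optimal for some norm. For every halfspace $\sigma$ and all $c_A,c_B\ge0$,*
$$(c_A+c_B)\,m(\sigma^*)\le F(\sigma)+F_A(\sigma+c_A)+F_B(\sigma-c_B).\tag{2}$$

**Proof.** Let $f^*=f(\sigma^*)$ and $\tau=\sigma-c_B$. For $\varepsilon>0$, optimality and the triangle inequality give
$$F(\sigma^*+\varepsilon\tau)\ge f^*\nu^\circ(u^*+\varepsilon u)\ge F(\sigma^*)-\varepsilon f^*\nu^\circ(-u)\ge F(\sigma^*)-\varepsilon F(\sigma).$$
The last step uses the symmetry $\nu^\circ(-u)=\nu^\circ(u)$. Since $F_B(\sigma^*+\varepsilon\tau)\le F_B(\sigma^*)+\varepsilon F_B(\tau)$, it follows that
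$$\int\frac{(\sigma^*+\varepsilon\tau)_+-\sigma^*_+}{\varepsilon}\,dA\ \ge\ -F(\sigma)-F_B(\sigma-c_B).$$

The integrand is dominated by $|\tau|$. As $\varepsilon\downarrow0$ it tends to $\tau$, $\tau_+$ or $0$, according as $\sigma^*$ is positive, zero or negative. In each case the limit is at most
$$(\sigma+c_A)_+-(c_A+c_B)\mathbf 1_{\{\sigma^*>0\}} .$$
This proves (2) with $m_A(\sigma^*)$ on the left. Exchanging the classes and changing signs proves it with $m_B(\sigma^*)$. $\square$

For $c_A=c_B=1$, the last two terms of (2) form the hinge loss of $\sigma$, which up to class weights is the objective of Bennett and Mangasarian [4]. Thus on any dataset and for any norm, an optimal halfspace misclassifies at most twice as many points as the infimum of the hinge loss. Bounding a probability by a suitably rescaled hinge loss is a familiar device, see e.g. [11]. Here Lemma 2 supplies the scale.

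Let $L_1$ be the root of $L=1+e^{-L}$, and put
$$R_1=e^{L_1}=3.591\ldots,\qquad\text{so that}\qquad 1+R_1=L_1R_1 .$$

**Theorem 4** *Let $A,B$ be log-concave populations and let $\sigma^*$ be optimal for some norm. Every halfspace $\sigma$ satisfies*
$$m(\sigma^*)\le R_1\,m(\sigma),\qquad \operatorname{err}(\sigma^*)\le 2R_1\operatorname{err}(\sigma).$$

**Proof.** Let $h=h_A(\sigma)+h_B(\sigma)$. If $h=0$, then $f(\sigma)=0$, so $f(\sigma^*)=0$ and $m(\sigma^*)=0$. Otherwise take $c_A=L_1h_A(\sigma)$ and $c_B=L_1h_B(\sigma)$ in (2). By Lemma 2,
$$L_1h\,m(\sigma^*)\le(1+R_1)\,h\,m(\sigma).$$
This is the first inequality. The second follows from $m\le\operatorname{err}\le2m$. $\square$

The right side of (2) is linear in the data, so the result passes to finite datasets without any additive term.

**Corollary 5** *Let $\hat A,\hat B$ be random datasets of fixed sizes, the points of each having a common log-concave density. Let $\hat\sigma$ be optimal for $\hat A,\hat B$ and some norm, where both the norm and $\hat\sigma$ are chosen by any measurable rule from the data. Then for every fixed halfspace $\sigma$,*
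$$\mathbb E\max\{m_{\hat A}(\hat\sigma),m_{\hat B}(\hat\sigma)\}\le R_1\max\{\mathbb E\,m_{\hat A}(\sigma),\ \mathbb E\,m_{\hat B}(\sigma)\}.$$

**Proof.** The mean measures $A=\mathbb E\hat A$ and $B=\mathbb E\hat B$ are log-concave populations. Use them to define $h,c_A,c_B$ as in the previous proof. If $h=0$, the optimal value for the datasets is almost surely zero. Otherwise apply (2) to $\hat A,\hat B$ and take expectations. The right side becomes the expression already bounded by $(1+R_1)\,h\,m(\sigma)$. $\square$

No independence was needed here. Suppose now that $n$ independent points are drawn from each of two equally likely log-concave classes. The expected uniform deviation between frequencies and probabilities of halfspaces is $O(\sqrt{d/n})$, see [6]. So the expected error probability of $\hat\sigma$ on new observations is at most $2R_1$ times that of the best halfspace, plus $O(\sqrt{d/n})$. This applies in particular to the $\ell_1$-norm, for which $\hat\sigma$ is found by solving $2d$ linear programs [10].

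## 3 Mixed norm distance

With two norms, (1) shows that rescaling one of them trades one kind of error for the other. The appropriate question is therefore by what factor *both* errors can be reduced simultaneously.

We first define the constant. For $L_1<L\le2$ let $\alpha_L=1+e^{-L}$, so that $9/8<\alpha_L<L$, and let
$$\Phi_L(t)=Lt+t\log|1-\alpha_Lt|+(1-t)\log|1-Lt|\qquad(0\le t\le1).$$
Consider the maximum of $\Phi_L$ on the interval $]1/L,1/\alpha_L[$, at both ends of which $\Phi_L=-\infty$. This maximum is continuous in $L$. It is strictly increasing, because both the interval and the values of $\Phi_L$ on it increase with $L$. It tends to $-\infty$ as $L\downarrow L_1$, whereas
$$\Phi_2(2/3)=\tfrac43-\log3+\tfrac23\log(1-2e^{-2})=0.024\ldots>0 .$$
So the maximum vanishes for a unique $L_2\in\,]L_1,2[$. We put $R_2=e^{L_2}$. Numerically $L_2\approx1.982$ and $R_2\approx7.26$.

From now on $0^0=1$.

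**Lemma 6** *(i) $\Phi_{L_2}\le0$ on $[0,1]$.*

*(ii) Let $\theta:[0,1]\to[0,1]$ be affine and let $a,b,L\in\mathbb R$. If*
$$e^{Lt}\,|1-at|^{\theta(t)}\,|1-bt|^{1-\theta(t)}\le1\qquad\text{for all }t\in[0,1],\tag{3}$$
*then $L\le L_2$.*

**Proof.** Write $\lambda=L_2$, $\alpha=\alpha_\lambda$ and $\Phi=\Phi_\lambda$.

(i) On $[1/\lambda,1/\alpha]$ this holds by definition. For $t<1/\lambda$, use $\log(1-\alpha t)\le-\alpha t$ and $\log(1-\lambda t)\le-\lambda t-\lambda^2t^2/2$ to obtain
$$\Phi(t)\le t^2\Big(\lambda-\alpha-\frac{(1-t)\lambda^2}2\Big)\le t^2\Big(\frac{\lambda(3-\lambda)}2-\alpha\Big)\le t^2\Big(\frac98-\alpha\Big)\le0 .$$
For $t>1/\alpha$ we have $0<\alpha t-1\le e^{-\lambda}$ and $0<\lambda t-1<1$, so again $\Phi(t)\le0$.

(ii) Let $t_0\in\,]1/\lambda,1/\alpha[$ be a maximiser of $\Phi$, so that $\Phi(t_0)=\Phi'(t_0)=0$. Put $P=1-\alpha t_0$ and $Q=\lambda t_0-1$. We first show that
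$$e^{-\lambda}<P\le Q.\tag{4}$$
The first inequality follows from $0=t_0(\lambda+\log P)+(1-t_0)\log Q$ and $Q<1$. In particular $P>1/8$.

Suppose that $Q<P$. Then $0=\Phi(t_0)<\lambda t_0+\log(1-\alpha t_0)$. The function $\lambda t+\log(1-\alpha t)$ decreases on $[1/\lambda,1/\alpha[$, since $1-\alpha t<1/2$ there. Hence $0<1+\log(1-\alpha/\lambda)$, which gives
$$\lambda>\frac{\alpha e}{e-1}>\frac{9e}{8(e-1)}>\frac{16}9 .$$
But then
$$\Phi'(t_0)=\lambda+\log\frac PQ-\frac1P+\frac{\lambda-1}Q>\lambda-\frac{2-\lambda}P>\lambda-8(2-\lambda)>0,$$
a contradiction. This proves (4).

Now assume that (3) holds with $L>\lambda$. Exchanging $(a,\theta)$ and $(b,1-\theta)$ if necessary, we may take $a\le b$. At $t=1$, (3) gives $\min\{|1-a|,|1-b|\}\le e^{-L}$, and therefore $a\le\alpha$.

Put $w=1-\theta(0)$ and $D=\lambda-\alpha\in\,]0,1[$. Differentiating (3) at $t=0$, where equality holds, gives $(1-w)a+wb\ge L>\lambda$. Hence
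$$w>0\qquad\text{and}\qquad b\ge\alpha+D/w .$$
Let $\rho=Q/P\ge1$, and note that $Dt_0=P+Q=(1+\rho)(1-\alpha t_0)$. Since $0<w\le1$, some $t\in\,]0,t_0]$ satisfies
$$Dt=w(1+\rho)(1-\alpha t).$$
At this $t$ we have
$$1-at\ge1-\alpha t>0,\qquad bt-1\ge\rho(1-\alpha t),\qquad1-\theta(t)\ge w(1-t).$$
So the logarithm of the left side of (3) is strictly larger than
$$\lambda t+\log(1-\alpha t)+w(1-t)\log\rho=t\,\psi(t),$$
where
$$\psi(x)=\lambda+\frac{\log(1-\alpha x)}x+c\,\frac{1-x}{1-\alpha x},\qquad c=\frac{D\log\rho}{1+\rho}\in[0,\tfrac12[ .$$

We have $t_0\psi(t_0)=\Phi(t_0)=0$. For $0<x\le t_0$, expanding the logarithm gives
$$\psi'(x)=-\sum_{j\ge2}\frac{j-1}j\alpha^jx^{j-2}+\frac{c(\alpha-1)}{(1-\alpha x)^2}\le\frac1{1-\alpha x}\Big(-\frac{\alpha^2}2+\frac{c\,e^{-\lambda}}{P}\Big),$$
which is negative by (4). Thus $\psi(t)\ge0$, contradicting (3). $\square$

**Theorem 7** *Let $A,B$ be log-concave populations and let $\sigma^*$ be optimal for two arbitrary norms $\nu_A,\nu_B$. Every halfspace $\sigma$ satisfies*
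$$m_A(\sigma^*)\le R_2\,m_A(\sigma)\qquad\text{or}\qquad m_B(\sigma^*)\le R_2\,m_B(\sigma).$$

**Proof.** Suppose that both inequalities fail. Then both errors of $\sigma^*$ are positive, and for some $L>L_2$,
$$m_A(\sigma)\le e^{-L}m_A(\sigma^*),\qquad m_B(\sigma)\le e^{-L}m_B(\sigma^*).\tag{5}$$

Since $f(\sigma)\ge f(\sigma^*)>0$, we may multiply $\sigma$ and $\sigma^*$ by positive constants so that $h_A+h_B=1$ at each of them. Multiplying $A$ and $\nu_A^\circ$ by the same constant changes neither $f$, nor $h_A$, nor (5), and likewise for $B$. So we may assume $\nu_A^\circ(u^*)=\nu_B^\circ(u^*)=1$. By (1) the two errors of $\sigma^*$ are then equal, and a common scaling of $A$ and $B$ makes them equal to $1$. Now $f(\sigma^*)=1$.

For $t\in[0,1]$ let $\sigma_t=(1-t)\sigma^*+t\sigma$, with normal vector $u_t$, and let
$$\theta=\theta(t)=(1-t)h_A(\sigma^*)+t\,h_A(\sigma).$$
For every real $s$, Lemma 2 and (5) give
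$$F_A\big(\sigma^*+s\,h_A(\sigma^*)\big)\le h_A(\sigma^*)e^s,\qquad F_A\big(\sigma+(s+L)h_A(\sigma)\big)\le h_A(\sigma)e^s .$$
By convexity of $F_A$, and by the same argument for $B$, we get for all real $s,s'$
$$F_A\big(\sigma_t+\theta s+tL\,h_A(\sigma)\big)\le\theta e^s,$$
$$F_B\big(\sigma_t-(1-\theta)s'-tL\,h_B(\sigma)\big)\le(1-\theta)e^{s'} .$$
The two arguments coincide when $\theta s+(1-\theta)s'+tL=0$.

Put $p=\nu_A^\circ(u_t)$, $q=\nu_B^\circ(u_t)$ and $k=e^{Lt}p^\theta q^{1-\theta}$. If $u_t\ne0$, the choice $s=\log(p/k)$, $s'=\log(q/k)$ makes the two arguments coincide. It yields a halfspace of cost at most $\theta/k+(1-\theta)/k=1/k$. Optimality of $\sigma^*$ therefore forces $k\le1$. If $u_t=0$, then $k=0$.

Finally let $z$ be a subgradient of $\nu_A^\circ$ at $u^*$. Then $\langle u^*;z\rangle=1$, and by symmetry $\nu_A^\circ(v)\ge|\langle v;z\rangle|$ for all $v$. Hence $p\ge|1-at|$ with $a=1-\langle u;z\rangle$. Similarly $q\ge|1-bt|$ for some $b$ independent of $t$. So (3) holds with $L>L_2$, contrary to Lemma 6. $\square$

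## 4 Worst-case norms and gauges

All the bounds above are approached by one configuration: two thin normal populations whose long axes cross far out in their tails.

**Lemma 8** *Let $L,\omega>0$, and let $\gamma_{A,n},\gamma_{B,n}$ be gauges on $\mathbb R^2$ such that*
$$\gamma_{A,n}^\circ(-u)\to p(u),\qquad\gamma_{B,n}^\circ(u)\to\omega\,q(u)$$
*uniformly on bounded sets. Write $p_t,q_t$ for the values of $p,q$ at $u=(t,1-t)$. Suppose that $p_0=q_0=1$ and*
$$e^{Lt}\,p_t^{\,t}\,q_t^{\,1-t}<1\qquad(0<t\le1).\tag{6}$$
*Then there are normal populations $A_n,B_n$ of equal mass for which some halfspaces have errors $(m_A,m_B)\to(1,0)$, while every sequence of optimal halfspaces has errors $(m_A,m_B)\to(e^L,\omega e^L)$.*

**Proof.** Put $R=e^L$ and use coordinates $(x,y)$. Let $A_n'$ be the measure on the $x$-axis with density $\exp(-x-x^2/n)$, and let $M_n$ be its mass. Let $B_n'$ be the measure on the $y$-axis with density $\omega R\exp(y-y^2/T_n)$, where $T_n$ is chosen to give the same mass. Both $M_n$ and $T_n$ increase to infinity.

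Obtain $A_n$ and $B_n$ by replacing the vanishing coordinate with an independent centred normal variable of standard deviation $M_n^{-2}$. By Chebyshev's inequality,
$$B_n\{|x|>1/M_n\}\le1/M_n.\tag{7}$$
Hence the halfspaces $x+1/M_n$ have errors tending to $(1,0)$. At the halfspace $\sigma(x,y)=y$ we have $F_{A_n}\to0$ and $F_{B_n}\to\omega R$, so its cost tends to $R$.

Let $\sigma_n^*$ be optimal, normalised by $|u_1|+|u_2|=1$. By Jensen's inequality and the monotonicity of the densities, $F_{A_n}\ge F_{A_k'}$ and $F_{B_n}\ge F_{B_k'}$ for $n\ge k$. The optimal costs and the dual gauges of the normals are bounded, so the case $k=1$ shows that the sequence $\sigma_n^*$ is bounded.

Consider any limit point $(u,\beta)$. Along a subsequence converging to it, the two terms of the optimal cost converge to numbers $f_A,f_B\ge0$ with $f_A+f_B\le R$. Letting first $n$ and then $k$ tend to infinity, we obtain
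$$G_A:=\int_{\mathbb R}(u_1x-\beta)_+e^{-x}dx\le f_A\,p(u),\qquad G_B:=R\int_{\mathbb R}(\beta-u_2y)_+e^{y}dy\le f_B\,q(u).$$
Both integrals are finite, so $u=(t,1-t)$ with $0\le t\le1$. There are three cases.

- If $0<t<1$, then $G_A=te^{-\beta/t}$ and $G_B=(1-t)Re^{\beta/(1-t)}$, so $p_t,q_t>0$. The weighted arithmetic-geometric mean inequality and (6) give $R\ge G_A/p_t+G_B/q_t\ge R^{1-t}p_t^{-t}q_t^{t-1}>R$, which is impossible.
- If $t=1$, finiteness of $G_B$ forces $\beta\le0$. Then $1\le G_A\le Rp_1$, contrary to (6).
- If $t=0$, finiteness of $G_A$ forces $\beta\ge0$. Then $Re^\beta=G_B\le R$ gives $\beta=0$.

Therefore $\sigma_n^*$ converges to the halfspace $y$. Together with (7), this gives $m_B(\sigma_n^*)\to\omega R$. Then (1) gives $m_A(\sigma_n^*)\to R$. $\square$

**Theorem 9** *The following statements hold already for normal populations of equal mass in the plane.*

*(i) Neither constant in Theorem 4 can be reduced, even for the Euclidean norm.*

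*(ii) The constant $R_2$ in Theorem 7 cannot be reduced.*

*(iii) If a single asymmetric gauge is allowed, Theorems 4 and 7 fail for every finite constant.*

**Proof.** Let $\ell_c(u)=(1-c)u_1+u_2$, so that $\ell_c(t,1-t)=1-ct$. Let $\nu_{c,n}$ be the ellipsoidal norm with dual $(\ell_c(u)^2+\|u\|^2/n)^{1/2}$. These duals converge to $|\ell_c|$.

(i) Take $1<L<L_1$, $\omega=1$, and the norm $\nu_{L,n}$ for both classes. Condition (6) reads $e^{Lt}|1-Lt|<1$. It holds for $0<Lt\le1$ because $1-s<e^{-s}$ for $s>0$, and for larger $t$ because $e^L(L-1)<1$. By Lemma 8 the two ratios in Theorem 4 approach $e^L$ and $2e^L$. Now let $L\uparrow L_1$. A linear change of coordinates makes each of these norms Euclidean and keeps the populations normal.

(ii) Take $0<L<L_2$ and $\omega=1$. Use $\nu_{c,n}$ with $c=\alpha_{L_2}$ for $A$ and with $c=L_2$ for $B$. The logarithm of the left side of (6) is $\Phi_{L_2}(t)-(L_2-L)t$, which is negative by Lemma 6(i). Apply Lemma 8 and let $L\uparrow L_2$.

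(iii) Take any $L\ge3$, and $\omega>0$ with $\omega(L-1)<e^{-L}$. For both classes use the gauge with dual
$$\gamma_n^\circ(v)=(v_2)_-+\omega\,\ell_L(v)_++\|v\|/n .$$
Then $p_t=1-t+\omega(Lt-1)_+$ and $q_t=(1-Lt)_+$. Condition (6) holds at $t=1$ by the choice of $\omega$, and for $1/L\le t<1$ because $q_t=0$. For $0<t<1/L$ we have $p_t<1$ and
$$Lt+(1-t)\log(1-Lt)\le Lt^2\big(1-(1-t)L/2\big)\le0 .$$
So Lemma 8 applies with $L$ arbitrarily large. $\square$

## 5 The equal covariance case

The two populations of Lemma 8 have very different shapes. In the classical model of linear discriminant analysis the loss is smaller. In that model the best halfspace is Fisher's rule, which has the least total error among all classifiers.

**Theorem 10** *Let $A,B$ be normal probability distributions with distinct means and a common nonsingular covariance matrix. If $\sigma^*$ is optimal for some fixed norm, then $\operatorname{err}(\sigma^*)$ is less than $\sqrt e$ times the total error of Fisher's rule. The constant is best possible, already for $d=2$.*

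**Proof.** After an affine change of coordinates, $A=N(-\mu,I)$ and $B=N(\mu,I)$. Let $\delta=\|\mu\|$. Denote by $\varphi$, $T$ and $r=\varphi/T$ the standard normal density, upper tail and hazard rate. Both errors of Fisher's rule equal $T(\delta)$.

Take $\|u^*\|=1$ and put $s=\langle u^*;\mu\rangle$. By (1) we have $\beta^*=0$, so both errors of $\sigma^*$ equal $T(s)$. The function $G(v)=F(v,0)$ is differentiable for $v\ne0$. For a unit vector $v$ with $\langle v;\mu\rangle=x$,
$$G(v)=2\big(\varphi(x)-xT(x)\big),\qquad\nabla G(v)=2\big(\varphi(x)v-T(x)\mu\big).$$

We have $G\ge f(\sigma^*)\nu^\circ$, with equality at $u^*$. So every subgradient of $f(\sigma^*)\nu^\circ$ at $u^*$ equals $z=\nabla G(u^*)$. By symmetry of the norm,
$$G(v)+\langle v;z\rangle\ge0\quad\text{for all }v,\qquad\text{and}\qquad\langle u^*;z\rangle=G(u^*).\tag{8}$$
Taking $v=-u^*$ shows that $s\ge0$, because $\varphi(x)-xT(x)$ is strictly decreasing. If $s=0$, the left side of (8) would attain its minimum at $-u^*$, where its gradient is $-2\mu\ne0$. Hence $s>0$.

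Next take the unit vector $v=2s\mu/\delta^2-u^*$, for which $G(v)=G(u^*)$. Then (8) gives $\langle\mu;z\rangle\ge0$, that is,
$$\delta^2\le s\,r(s).\tag{9}$$

Recall that $r'(x)=r(x)(r(x)-x)$ lies in $]0,1[$, since $r(x)$ and $1-r'(x)$ are the mean and variance of a standard normal variable conditioned to exceed $x$. Put $y=\sqrt{s/r(s)}\in\,]0,1[$. Then $r(s)^2(1-y^2)<1$, and (9) gives $0\le\delta-s\le r(s)\,y(1-y)$. Consequently
$$\log\frac{T(s)}{T(\delta)}=\int_s^\delta r(x)\,dx\le r(s)(\delta-s)+\frac{(\delta-s)^2}2<\frac y{1+y}\Big(1+\frac{y(1-y)}2\Big)=\frac{y(2-y)}2\le\frac12 .$$

For sharpness take $\mu=(\delta,0)$ and $\nu^\circ(u)=|u_2|+\varepsilon|u_1|$. As $\varepsilon\downarrow0$, optimal unit normals accumulate at maximisers of $|u_2|/G(u)$. There $\partial G/\partial u_1=0$, which is equality in (9). Now let $\delta\to\infty$. Then $s\to\infty$, and $r(s)=s+1/s+O(s^{-3})$ gives $\delta^2-s^2\to1$. Hence
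$$\frac{T(s)}{T(\delta)}=e^{(\delta^2-s^2)/2}\,\frac{r(\delta)}{r(s)}\to\sqrt e .\qquad\square$$

## 6 Norms adapted to the classes

Mixed distances were introduced in [12, Section 4] to reflect the different shapes of the two classes. The most natural choice gives each class its own Mahalanobis norm. Then $\nu_A^\circ(u)$ and $\nu_B^\circ(u)$ are the standard deviations of $\langle u;x\rangle$ under $A$ and $B$. Theorem 7 applies to this choice, but the total error obeys only a weaker law.

**Theorem 11** *Let $A,B$ be log-concave populations of mass one, and let $\sigma^*$ be optimal for their Mahalanobis norms. Every halfspace $\sigma$ satisfies*
$$\operatorname{err}(\sigma^*)\le\sqrt{8\operatorname{err}(\sigma)} .$$

**Proof.** Since $\operatorname{err}\le2$, we may assume $\operatorname{err}(\sigma)\le1/2$. Choose $c\ge0$ with $m_A(\sigma+c)=1/2$. The mean absolute deviation from a median is at most the standard deviation, so Lemma 2 gives
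$$h_A(\sigma)\le h_A(\sigma+c)=2F_A(\sigma+c)\le2\nu_A^\circ(u).$$
The same holds for $B$, and therefore $f(\sigma)\le2\operatorname{err}(\sigma)$.

A log-concave probability density on the line is bounded by the reciprocal of its standard deviation [9, Lemma 5.5]. Applied to the law of $\langle u^*;x\rangle$, this gives $F_A(\sigma^*)\ge\nu_A^\circ(u^*)\,m_A(\sigma^*)^2/2$, and likewise for $B$. Hence
$$\tfrac14\operatorname{err}(\sigma^*)^2\le f(\sigma^*)\le f(\sigma)\le2\operatorname{err}(\sigma).\qquad\square$$

The square root cannot be improved, even on the line.

**Example 12** Let $K$ be large and put $\varepsilon=e\sqrt{12}/K^2$. Let $A$ have density $\varepsilon e^{-x}$ on $[\log\varepsilon,\infty[$, and let $B$ be uniform on $[0,K]$. Their standard deviations are $1$ and $K/\sqrt{12}$. The halfline $(1,0)$ has total error $\varepsilon$.

With the Mahalanobis norms, every halfline with $u=-1$ costs at least $\min\{\sqrt3,\log(1/\varepsilon)-1\}$, whereas $(1,0)$ costs $\varepsilon$. So the optimum has $u=1$. Equation (1) becomes $\varepsilon e^{-\beta}=\sqrt{12}\,\beta/K^2$, which gives $\beta^*=1$. Thus
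$$\operatorname{err}(\sigma^*)\ge1/K>0.32\sqrt\varepsilon .$$
By Theorem 4, using any one norm for both classes would have given a total error below $7.19\,\varepsilon$.
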